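\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{note}{Remark}[section]

\newcommand{\bprf}{{\em Proof: }}
\newcommand{\eprf}{\hfill $\Box$}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PEP}{\mathrm{PEP}}
\newcommand{\PM}{P_{\mathrm{MDS}}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{On the Minimum Mean Delay of Streaming Codes over Memoryless and Gilbert-Elliott Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming codes are usually designed for a deterministic erasure model and then evaluated over a random one, such as the Gilbert-Elliott (GE) channel. Such an evaluation does not say how well the best code could do. This paper studies the least mean delay at rate $R$ among all codes without feedback, linear or not and over any finite alphabet, when the packet erasure probability is required to tend to zero. For the memoryless erasure channel we find the least mean recovery delay, averaged over all code packets including parity packets, exactly and at every rate below the capacity $C$. It equals the sum over $n$ of the symbol erasure probabilities of $[n,Rn]$ MDS codes, interpolated when $Rn$ is not an integer. Linear codes with evenly spaced parity packets approach it as the field size grows. For a fixed GE channel whose states are nonnegatively correlated, we show that the least mean in-order delay is asymptotic to $V/(2(C-R)^2)$ as $R\to C$, where $V$ is the channel dispersion. Binary linear codes attain this asymptote.
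\end{abstract}

\section{Introduction}

Interactive applications often cannot wait for a retransmission, and so rely on packet-level erasure codes that decode with low delay. Such streaming codes are well understood over sliding-window channel models, which permit a bounded burst or a bounded number of erasures in each window. The optimal rate is known there and is achieved for all parameters \cite{MartSun,Badr,Fong,Krishnan}. These models, however, stand in for a random channel such as the Gilbert-Elliott (GE) channel. Vajha, Ramkumar, Jhamtani and Kumar \cite{Vajha} began an analytical study of the resulting codes over the GE channel itself. They bounded the probability that some code symbol misses a deadline $\tau$, and compared the codes against MDS codes of length $\tau+1$. They left open the analysis of diagonally embedded codes under error propagation, where one unrecovered packet obstructs the recovery of later ones.

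Behind that comparison lies the question of how well \emph{any} code of a given rate can perform over a random erasure channel, error propagation included. We take up this question for the mean delay. Over the memoryless channel we obtain an exact answer for the mean recovery delay of code packets, and it is expressed through the MDS benchmark of \cite{Vajha}. Over GE channels with nonnegatively correlated states we obtain the exact leading term of the mean in-order delay as the rate approaches capacity.

\subsubsection*{Notation}
We write $[a,b]=\{a,\dots,b\}$, $[b]=[1,b]$, $x^+=\max\{0,x\}$, $\bar{x}=1-x$ and $e_i^j=(e_i,\dots,e_j)$. A binary word $x$ has length $|x|$ and weight $w(x)$. The empty word is $\phi$, and $xy$ denotes concatenation. A function of binary words or of sets is called increasing if it is nondecreasing in each coordinate. For a real sequence, $\av_t a_t=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T a_t$.

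\subsubsection*{Outline}
Section~\ref{sec:pre} gives the background, the problem setup and the contributions. Section~\ref{sec:queue} proves a queueing inequality on which both converses rest. Section~\ref{sec:iid} treats the memoryless channel and Section~\ref{sec:ge} treats the GE channel. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:pre}

\subsubsection{GE Channel}
The GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel has a stationary Markov state $S_t\in\{0,1\}$, which moves from $0$ to $1$ with probability $\alpha>0$ and from $1$ to $0$ with probability $\beta>0$. Given the states, slot $t$ is erased with probability $\epsilon_{S_t}$, independently of other slots. We label the states so that $\epsilon_0\le\epsilon_1$. Let $E_t$ be the indicator of an erasure in slot $t$ and let $\cale=\{t\ge1\mid E_t=1\}$. With $\pi_g=\beta/(\alpha+\beta)$, the mean erasure rate is $\epsilon=\pi_g\epsilon_0+\bar\pi_g\epsilon_1$, and we assume $0<\epsilon<1$. The capacity and the dispersion are
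\begin{equation}\label{eq:V}
C=1-\epsilon,\qquad
V=\lim_{n\to\infty}\frac{\mathrm{Var}\,w(E_1^n)}{n}
=\epsilon\bar\epsilon+2\pi_g\bar\pi_g(\epsilon_1-\epsilon_0)^2\,\frac{1-\alpha-\beta}{\alpha+\beta}.
\end{equation}
The states are nonnegatively correlated when $\alpha+\beta\le1$, which is the range used to model bursts. The channel is memoryless when $\alpha+\beta=1$ or $\epsilon_0=\epsilon_1$.

Most results on streaming over random erasures concern a particular family of codes. Su et al.\ \cite{SuExact,SuDisp} computed the error probability and the dispersion of random linear streaming codes over memoryless channels, using the information debt of Martinian \cite{MartThesis}. Huang et al.\ \cite{Huang} extended the error analysis to GE channels. Karzand et al.\ \cite{Karzand} analyzed the in-order delay of a code that sends one parity packet at fixed intervals, and found numerically that grouping the parity packets increases the delay. Xu et al.\ \cite{Xu} optimized the placement of parity packets in a finite block. Joshi et al.\ \cite{Joshi} found the best in-order delay exponent within a class of linear codes. Converses valid for all codes are known for error exponents \cite{Sahai} and for moderate deviations \cite{LeeTanKhisti}. These describe the logarithm of a small tail probability and do not determine a mean delay. For deterministic erasure bursts, the optimal average delay was studied by Adler and Cassuto \cite{Adler}.

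\subsubsection{Streaming Code Construction}
Throughout, $R\in(0,C)$ is the rate and $r=1-R>\epsilon$. As in the horizontal embedding of \cite{Vajha}, our codes send messages and parities in separate packets. Let $\theta$ be uniform on $[0,1)$ and put $\rho(t)=\lfloor rt+\theta\rfloor$. Slot $t$ is a parity slot if $\rho(t)>\rho(t-1)$, and a message slot otherwise. A message slot carries a fresh uniform symbol $X_t\in\mathbb{F}_q$. A parity slot carries
\[
X_t=\sum_{s=1}^{t-1}g_{t,s}X_s,
\]
where the $g_{t,s}$ are independent and uniform on $\mathbb{F}_q$. Longer packets are handled by using the same coefficients in every coordinate. We call this the \emph{evenly spaced ensemble}. Each realization of $(\theta,(g_{t,s}))$ is a systematic linear code of rate $R$ with unbounded memory. When $1/r$ is an integer, it is the code of \cite{Karzand} up to a time shift. For other rates, the parity slots form a regular sequence of the kind used in queueing by Hajek \cite{Hajek}.

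\subsection{Problem Setup}
A \emph{code} $\calc$ is any random sequence $X_1,X_2,\dots$ of packets from a finite alphabet $\mathcal{X}$ that is independent of the channel. The independence expresses the absence of feedback. Entropies are taken to base $|\mathcal{X}|$, and the rate of $\calc$ is $\liminf_T H(X_1^T)/T$. For a diagonally or horizontally embedded $[n,k]$ code with uniform messages, this is $k/n$.

The \emph{recovery delay} $D_s\in\{0,1,\dots,\infty\}$ is the least $d$ such that the channel outputs in slots $[s+d]$ leave only one possible value for $X_s$. As in \cite{Vajha}, recovery is asked of every code packet. Under a deadline $\tau\in\{1,2,\dots,\infty\}$, a packet that is still missing after $\tau$ slots is declared lost. If packets are released in order, then packet $s$ has the \emph{in-order delay}
\[
\Lambda_s=\max_{j\le s}\big(j+\min\{D_j,\tau\}\big)-s .
\]
The packet erasure probability (PEP), the mean recovery delay and the mean in-order delay are
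\[
\PEP(\calc,\tau)=\av_s P(D_s>\tau),\qquad
\sD(\calc,\tau)=\av_s\Ex\min\{D_s,\tau\},\qquad
\sL(\calc,\tau)=\av_s\Ex\Lambda_s .
\]
We use the first definition also for $\tau=0$. The decoder is never given past packets for free, so error propagation is accounted for. Define
\[
\sD^*(R)=\lim_{p\downarrow0}\ \inf\big\{\sD(\calc,\tau)\ \big|\ \calc\text{ has rate}\ge R,\ \tau<\infty,\ \PEP(\calc,\tau)\le p\big\},
\]
where the infimum ranges over all finite alphabets. Define $\sL^*(R)$ in the same way from $\sL$. By Markov's inequality, $\PEP(\calc,\tau)\le\sD(\calc,\infty)/\tau\le\sL(\calc,\infty)/\tau$. Hence every code of rate at least $R$ satisfies
\begin{equation}\label{eq:lossless}
\sD^*(R)\le\sD(\calc,\infty),\qquad \sL^*(R)\le\sL(\calc,\infty).
\end{equation}

\emph{The MDS Benchmark}: Let $W_n$ be binomial with parameters $(n,\epsilon)$, and set
\begin{equation}\label{eq:A}
\PM(n)=\epsilon\,\Ex\min\{1,(W_{n-1}+1-rn)^+\},\qquad A(\epsilon,r)=\sum_{n\ge1}\PM(n).
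\end{equation}
If $rn$ is an integer, then $\PM(n)=\epsilon P(W_{n-1}\ge rn)$. This is the probability that a given symbol of an $[n,Rn]$ MDS code is unrecoverable over the memoryless channel. Otherwise $\PM(n)$ interpolates linearly between the two nearest integer dimensions.

\subsubsection*{Our Contributions}
For the memoryless channel we prove that $\sD^*(R)=A(\epsilon,1-R)$ for every $0<R<C$ (Theorem~\ref{thm:iid}). The evenly spaced ensemble approaches this value as $q\to\infty$. An area theorem follows: summed over all deadlines, the PEP of any one code is at least that of the MDS benchmark, which uses a different code for each deadline (Corollary~\ref{cor:area}). For a fixed GE channel with $\alpha+\beta\le1$ we prove that $(C-R)^2\sL^*(R)\to V/2$ as $R\uparrow C$, and that binary linear codes attain this limit (Theorem~\ref{thm:ge}).

The achievability proofs are queueing analyses in the spirit of \cite{Karzand,SuExact}. The main contribution is the pair of converses. To our knowledge, no earlier bound valid for all codes determines either quantity. The converses start from the fact, familiar from EXIT analysis \cite{EXIT}, that the derivative of the equivocation with respect to $\epsilon$ is a sum of single-packet conditional entropies. It is easy to bound the equivocation from below by a queue length. The difficulty is to compare the \emph{derivatives} of the two.

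\section{Computing Delays from a Queue}\label{sec:queue}

In this section $0<\epsilon<r<1$, and $(\xi_t)_{t\in\mathbb{Z}}$ are independent bits with mean $\epsilon$. For a word $x$, let
\[
h(x)=w(x)-r|x|,\qquad P_\epsilon(x)=\epsilon^{w(x)}\bar\epsilon^{\,|x|-w(x)}.
\]
We write $\nabla=\epsilon\,\frac{d}{d\epsilon}$, with $r$ held fixed. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
P(h(\xi_1^n)>0)\le e^{-2n(r-\epsilon)^2}.
\end{equation}
By \eqref{eq:hoeff}, the series that we differentiate below converge absolutely and locally uniformly in $\epsilon\in(0,r)$, as do their termwise derivatives.

\subsubsection{The MDS series as a derivative}
For $G:\{0,1\}^t\to\mathbb{R}$, let
\[
N(G)=\sum_{s\in[t]:\ \xi_s=1}\big(G(\xi_1^t)-G(\xi_1^{s-1},0,\xi_{s+1}^t)\big).
\]
Since $\Ex G(\xi_1^t)$ is multilinear in the means of the bits, we have the Margulis--Russo formula
\begin{equation}\label{eq:russo}
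\Ex N(G)=\nabla\,\Ex G(\xi_1^t).
\end{equation}
Kac's identity \cite{Kac} states that a random walk $Y_0=0,Y_1,\dots$ with i.i.d.\ integrable steps has $\Ex\max_{0\le n\le t}Y_n=\sum_{n=1}^t\Ex Y_n^+/n$. By \eqref{eq:russo}, $\nabla\,\Ex(W_n-rn)^+/n=\PM(n)$. Therefore
\begin{equation}\label{eq:kac}
\nabla\,\Ex\max_{0\le j\le t}h(\xi_{j+1}^t)=\sum_{n=1}^t\PM(n),\qquad \nabla\,\Ex Q_0=A(\epsilon,r),
\end{equation}
where $Q_t=\max_{-\infty<j\le t}h(\xi_{j+1}^t)$ is the stationary queue obeying $Q_t=(Q_{t-1}+\xi_t-r)^+$.

We will also need the estimate
\begin{equation}\label{eq:heavy}
\lim_{\delta\downarrow0}\delta^2A(\epsilon,\epsilon+\delta)=\epsilon^2\bar\epsilon/2 .
\end{equation}
To obtain it, take $n=\lceil u/\delta^2\rceil$. By the central limit theorem, $\PM(n)\to\epsilon P(\mathcal{N}>\sqrt{u/(\epsilon\bar\epsilon)})$ with $\mathcal{N}$ standard normal. By \eqref{eq:hoeff}, $\PM(n)\le e^{-2u}$. Integrating over $u>0$ and using dominated convergence gives \eqref{eq:heavy}.

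\subsubsection{Erasure patterns that leave the queue empty}
The following lemma is a constrained version of Efron's monotonicity theorem \cite{Efron}, and has a similar inductive proof.

\begin{lem}\label{lem:ballot}
Let $\mathcal{B}_n=\{y\in\{0,1\}^n\mid w(y_1^j)\le rj\text{ for all }j\in[n]\}$. If $f$ is increasing, then $\Ex[f(\xi_1^n)\mid\xi_1^n\in\mathcal{B}_n]$ is nondecreasing in $\epsilon$.
\end{lem}
\bprf
Let $c_{n,k}$ be the number of words of weight $k$ in $\mathcal{B}_n$, and let $\mu_{n,k}f$ be the average of $f$ over these words. The weights that occur form an interval starting at $0$. We have $c_{n,k}=c_{n-1,k}+c_{n-1,k-1}$ for $k\le rn$, and $c_{n,k}=0$ otherwise. Convolution with $(1,1)$ and truncation both preserve log-concavity, so $c_{n,k}$ is log-concave in $k$. It follows that $p_k=c_{n-1,k-1}/c_{n,k}$, the fraction of these words that end in $1$, is nondecreasing in $k$.

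We show by induction on $n$ that $\mu_{n,k}f$ is nondecreasing in $k$. The case $n=0$ is trivial. Let $f_e(y)=f(ye)$, so that $f_0\le f_1$ and both are increasing. Suppose $c_{n,k+1}>0$. Then $c_{n-1,k}>0$ and, omitting terms whose coefficient is zero,
\begin{align*}
\mu_{n,k+1}f&=(1-p_{k+1})\,\mu_{n-1,k+1}f_0+p_{k+1}\,\mu_{n-1,k}f_1\\
&\ge(1-p_{k+1})\,\mu_{n-1,k}f_0+(p_{k+1}-p_k)\,\mu_{n-1,k}f_0+p_k\,\mu_{n-1,k-1}f_1
=\mu_{n,k}f .
\end{align*}
The conditional expectation is the average of $\mu_{n,k}f$ with weights proportional to $c_{n,k}(\epsilon/\bar\epsilon)^k$. This law on $k$ is stochastically increasing in $\epsilon$, which proves the lemma.
\eprf

\subsubsection{A queueing inequality}
The next lemma says that, among increasing processes whose increments are at least the net input of the queue, the queue has the smallest average derivative. The terms $f_t$ will account for lost packets.

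\begin{lem}\label{lem:key}
Let $G_t=G_t(\xi_1^t)$, $t\ge0$, be increasing functions that are bounded uniformly in $t$. Suppose that
\[
G_t-G_{t-1}\ge\xi_t-r_t-f_t\qquad(t\ge1),
\]
where the $r_t$ are real constants with $\av_t r_t\le r$, and the $f_t\ge0$ are bounded random variables with $\av_t\Ex f_t^2\le p$. Then
\[
\av_t\Ex N(G_t)\ge A(\epsilon,r)-B\sqrt{p},
\]
where $B<\infty$ depends only on $\epsilon$ and $r$.
\end{lem}
\bprf
Let $\calp$ be the set of words, including $\phi$, all of whose nonempty prefixes have $h>0$. Let $x_t=\xi_{j+1}^t$, where $j\le t$ is the last time at which $Q_j=0$. Thus $x_t\in\calp$ is the current busy period and $Q_t=h(x_t)$. For $x\in\calp$, we have $x_t=x$ exactly when the last $|x|$ bits up to time $t$ spell $x$ and $Q_{t-|x|}=0$. Hence $x_t$ has the law
\[
\pi_\epsilon(x)=\frac{P_\epsilon(x)}{\sum_{z\in\calp}P_\epsilon(z)} .
\]
Put $Z(x)=\nabla\ln\pi_\epsilon(x)$, and note that $|Z(x)|=O(1+|x|)$.

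\emph{Step 1: discarding the past before the busy period.} Given $x_t=x$, the bits preceding $x$, read backwards, are independent bits conditioned to lie in every $\mathcal{B}_n$. This event has positive probability. Letting $n\to\infty$ in Lemma~\ref{lem:ballot} shows that $\Ex_\epsilon[G_t\mid x_t=x]$ is nondecreasing in $\epsilon$. So for $\epsilon<\epsilon'<r$,
\[
\Ex_{\epsilon'}G_t\ge\sum_{x\in\calp}\pi_{\epsilon'}(x)\,\Ex_\epsilon[G_t\mid x_t=x],
\]
with equality at $\epsilon'=\epsilon$. Differentiating there and using \eqref{eq:russo} gives
\begin{equation}\label{eq:step1}
\Ex N(G_t)\ge\Ex[G_tZ(x_t)].
\end{equation}

\emph{Step 2: a nonnegative potential.} For $x\in\calp$ define
\[
\Pi_\epsilon(x)=\sum_{z:\ xz\in\calp}\pi_\epsilon(xz),\qquad \psi(x)=\frac{\nabla\Pi_\epsilon(x)}{\pi_\epsilon(x)} .
\]
Since $\Pi_\epsilon(\phi)=1$, we have $\psi(\phi)=0$. We claim that $\psi(x)\ge0$ for $x\ne\phi$. Let $\mathcal{Y}(x)$ be the set of words $y$ such that $h(xy)>0$ and $h(y)\le h(y')$ for all prefixes $y'$ of $y$, including $y'=\phi$. Split a word $z$ with $xz\in\calp$ as $z=yz'$, where $y$ is the longest prefix of $z$ that minimizes $h$. This is the classical decomposition of a walk at its minimum \cite[Ch.~XII]{Feller}, and it is a bijection onto $\mathcal{Y}(x)\times\calp$. The sum over $z'$ cancels the denominator of $\pi_\epsilon$, leaving
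\[
\Pi_\epsilon(x)=\sum_{y\in\mathcal{Y}(x)}P_\epsilon(xy).
\]
Every word $xy$ here has $w(xy)>r|xy|$, so $P_\epsilon(xy)$ is increasing in $\epsilon$ on $(0,r)$. This proves the claim. Moreover, by Hoeffding's inequality,
\[
\psi(x)=\sum_{z:\ xz\in\calp}P_\epsilon(z)Z(xz)
\le O(1)\sum_{n\ge0}(1+|x|+n)\,P\big(h(\xi_1^n)>-|x|\big)=O\big((1+|x|)^2\big).
\]
Write $\psi_t=\psi(x_t)$. By \eqref{eq:hoeff}, the constant $B=(\Ex\psi_0^2)^{1/2}$ is finite.

\emph{Step 3: summation by parts.} We have $\Pi_\epsilon(x)=\pi_\epsilon(x)+\sum_e\Pi_\epsilon(xe)$, where $e$ ranges over the bits with $xe\in\calp$. For those bits, $\pi_\epsilon(xe)=\pi_\epsilon(x)P_\epsilon(e)$. Applying $\nabla$ and dividing by $\pi_\epsilon(x)$ gives $\psi(x)=Z(x)+\sum_eP_\epsilon(e)\psi(xe)$. Now $x_{t+1}$ equals $x_t\xi_{t+1}$ if this word is in $\calp$, and equals $\phi$ otherwise. Hence
\[
Z(x_t)=\psi_t-\Ex[\psi_{t+1}\mid\xi_s,\ s\le t].
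\]
Substitute this in \eqref{eq:step1} and put $a_t=\Ex[G_t\psi_t]$, a bounded sequence. Using $\psi\ge0$ and the Cauchy--Schwarz inequality,
\begin{align}
\Ex N(G_t)&\ge a_t-a_{t+1}+\Ex[(G_{t+1}-G_t)\psi_{t+1}]\nonumber\\
&\ge a_t-a_{t+1}+\Ex[(\xi_0-r)\psi_0]+(r-r_{t+1})\,\Ex\psi_0-B\,(\Ex f_{t+1}^2)^{1/2}.\label{eq:step3}
\end{align}
Let $e(x)$ be the last bit of $x$. Summing $e(x)-r$ over the nonempty prefixes $x$ of a word $y$ gives $h(y)$. So by \eqref{eq:kac},
\[
\Ex[(\xi_0-r)\psi_0]=\sum_{x\in\calp\setminus\{\phi\}}(e(x)-r)\nabla\Pi_\epsilon(x)
=\sum_{y\in\calp}h(y)\nabla\pi_\epsilon(y)=\nabla\,\Ex Q_0=A(\epsilon,r).
\]
Finally, average \eqref{eq:step3} over $t$. The terms $a_t-a_{t+1}$ telescope, the averages of $r-r_{t+1}$ have a nonnegative lower limit, and $\av_t(\Ex f_t^2)^{1/2}\le\sqrt p$ by concavity.
\eprf

\subsubsection{The equivocation of a code}
Fix a code of rate at least $1-r$. For a set $I$ of slots, define
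\[
\Phi_t(I)=H(X_1^t)-H\big((X_s)_{s\in[t]\setminus I}\big),\qquad r_t=1-H(X_t\mid X_1^{t-1}).
\]
Then $\av_t r_t\le r$. The function $\Phi_t$ is increasing, depends only on $I\cap[t]$, and satisfies $0\le\Phi_t(I)\le|I|$.

\begin{lem}\label{lem:phi}
For every set $I$,
\begin{equation}\label{eq:phi1}
\Phi_t(I)-\Phi_{t-1}(I)\ge\mathbf{1}\{t\in I\}-r_t .
\end{equation}
Over any erasure channel, if $I'\subseteq I\subseteq\cale\cap[t]$, then
\begin{equation}\label{eq:phi2}
\Phi_t(I)-\Phi_t(I\setminus I')\le\sum_{s\in I'}P(D_s>t-s\mid\cale).
\end{equation}
\end{lem}
\bprf
From time $t-1$ to time $t$, the first entropy in $\Phi$ grows by $1-r_t$ and the second grows by at most $\mathbf{1}\{t\notin I\}$. This gives \eqref{eq:phi1}. For \eqref{eq:phi2}, fix $\cale$. The left side is the entropy of the packets in $I'$ given those in $[t]\setminus I$. It is at most the sum over $s\in I'$ of the entropy of $X_s$ given the packets in $[t]\setminus\cale$. For given values of these received packets, that entropy is $0$ if $D_s\le t-s$ and is at most $1$ otherwise.
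\eprf

\section{Streaming Codes over Memoryless Channel}\label{sec:iid}

We first show how to pass from the evenly spaced ensemble to a single code. For a linear code and $s\le t$, we have $D_s>t-s$ exactly when some codeword of length $t$ is supported in $\cale$ and is nonzero at $s$.

\begin{lem}\label{lem:derand}
Use the evenly spaced ensemble over a stationary erasure channel with $\tau=\infty$, and let $P$ and $\Ex$ include the randomness of the ensemble. Then $P(D_s>u)$ is nondecreasing in $s$ for every $u$. Some realization $\calc$ has $\sD(\calc,\infty)\le\sup_s\Ex D_s$, and some realization has $\sL(\calc,\infty)\le\sup_s\Ex\Lambda_s$.
\end{lem}
\bprf
Extend the channel, $\rho$ and the coefficients to all integer times. Their joint law is shift invariant, since a shift rotates $\theta$ by $r$ modulo $1$. Let $D_s^{(k)}$ be the delay of packet $s$ when encoding starts in slot $1-k$. It has the same law as $D_{s+k}$. A codeword padded on the left with zeros is a codeword for any earlier start, so $D_s^{(k)}$ is nondecreasing in $k$. This proves the first claim.

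The variables $\lim_k\Ex[D_s^{(k)}\mid\theta,(g_{t,j})]$ form a stationary sequence in $s$, and they dominate the mean delays of the realized code. By monotone convergence, their mean is $\sup_s\Ex D_s$, which we may assume finite. By Birkhoff's ergodic theorem, their time averages converge almost surely to a limit with this mean. Some realization has a limit that is at most the mean. The argument for $\Lambda_s$ is identical.
\eprf

\begin{thm}[Minimum Mean Recovery Delay]\label{thm:iid}
Let the channel be memoryless with erasure probability $\epsilon\in(0,1)$. Let $0<R<1-\epsilon$ and $r=1-R$.
\begin{enumerate}
\item There is a finite $B=B(\epsilon,r)$ such that every code $\calc$ of rate at least $R$ and every finite deadline $\tau$ satisfy
\[
\sD(\calc,\tau)\ge A(\epsilon,r)-B\sqrt{\PEP(\calc,\tau)} .
\]
\item If $q$ is a prime power and $\epsilon'=\epsilon+\bar\epsilon/q<r$, then some code in the evenly spaced ensemble over $\mathbb{F}_q$ has $\sD(\calc,\infty)\le A(\epsilon',r)$.
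\end{enumerate}
Consequently,
\[
\sD^*(R)=A(\epsilon,r)=\sum_{n\ge1}\PM(n).
\]
\end{thm}
\bprf
For the first part, take $\xi_t=E_t$ and $G_t=\Phi_t(\cale\cap[t-\tau+1,t])$. This is an increasing function of $E_1^t$ with values between $0$ and $\tau$. Let $I=\cale\cap[t-\tau,t]$ and $f_t=\Phi_t(I)-G_t$. Since $\Phi_{t-1}(I)=G_{t-1}$, inequality \eqref{eq:phi1} gives $G_t-G_{t-1}\ge E_t-r_t-f_t$. We have $f_t=0$ for $t\le\tau$. For $t>\tau$, inequality \eqref{eq:phi2} gives $0\le f_t\le P(D_{t-\tau}>\tau\mid\cale)$. Hence $\av_t\Ex f_t^2\le\PEP(\calc,\tau)$. Applying \eqref{eq:phi2} to each term of $N(G_t)$,
\[
\sum_{t=1}^T\Ex N(G_t)\le\sum_{t=1}^T\ \sum_{s\in[t],\ s>t-\tau}P(D_s>t-s)\le\sum_{s=1}^T\Ex\min\{D_s,\tau\}.
\]
The first part now follows from Lemma~\ref{lem:key}.

For the second part, let $d_t$ be the dimension of the space of codewords of length $t$ supported in $\cale$. In a message slot, $d_t=d_{t-1}+E_t$. In an erased parity slot, $d_t=d_{t-1}$. A received parity packet restricts the space to the kernel of a fresh uniform linear functional. In that case $d_t=(d_{t-1}-1)^+$, except on an event of conditional probability at most $1/q$ on which $d_t=d_{t-1}$. Such an event acts like an erasure. Using extra randomness, enlarge it in every slot so that its conditional probability, given $\theta$, $\cale$ and the past, is exactly $1/q$. We obtain i.i.d.\ bits $\xi_t\ge E_t$ of mean $\epsilon'$, independent of $\theta$, such that $d_t\le d_t'$, where $d_0'=0$ and
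\[
d'_t=\big(d'_{t-1}+\xi_t-\rho(t)+\rho(t-1)\big)^+=\max_{0\le j\le t}\big(w(\xi_{j+1}^t)-\rho(t)+\rho(j)\big).
\]
The largest maximizer $j^*$ is the last time up to $t$ at which $d'$ vanishes. All packets in $[j^*]$ are recovered by time $j^*$, so at most $w(\xi_{j^*+1}^t)$ packets are missing at time $t$. Changing $\xi_s$ from $1$ to $0$ lowers $d_t'$ by $1$ if $s>j^*$, and has no effect otherwise. Thus $w(\xi_{j^*+1}^t)=N(d_t')$.

Let $U$ be the fractional part of $rt+\theta$, which is uniform on $[0,1)$. Then $\rho(j)-\rho(t)=\lfloor U-r(t-j)\rfloor$, and so
\[
d'_t=\Big\lfloor U+\max_{0\le j\le t}h(\xi_{j+1}^t)\Big\rfloor .
\]
Now $\Ex\lfloor U+a\rfloor=a$ for every real $a$. Applying \eqref{eq:russo} and \eqref{eq:kac} at $\epsilon'$, we get
\[
\sum_{u=0}^{t-1}P(D_{t-u}>u)\le\Ex N(d_t')\le A(\epsilon',r).
\]
Each term on the left is nondecreasing in $t$ by Lemma~\ref{lem:derand}. Letting $t\to\infty$ gives $\sup_s\Ex D_s\le A(\epsilon',r)$, and the same lemma supplies the code.

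The formula for $\sD^*(R)$ follows from the two parts, from \eqref{eq:lossless}, and from the continuity of $A(\cdot,r)$ on $(0,r)$.
\eprf

\begin{cor}[Area Theorem]\label{cor:area}
Over the memoryless channel, every code of rate at least $R\in(0,1-\epsilon)$ satisfies
\[
\sum_{\tau\ge0}\PEP(\calc,\tau)\ \ge\ \sum_{\tau\ge0}\PM(\tau+1).
\]
In particular, a code that beats the MDS benchmark at one deadline loses to it at another.
\end{cor}
\bprf
We have $\sD(\calc,\tau)\le\sum_{u<\tau}\PEP(\calc,u)$. If the full sum is finite, then $\PEP(\calc,\tau)\to0$. Let $\tau\to\infty$ in the first part of Theorem~\ref{thm:iid}.
\eprf

\begin{cor}\label{cor:closed}
Over the memoryless channel, if $R=1-1/k<1-\epsilon$ for an integer $k\ge2$, then
\[
\sD^*(R)=\frac{\epsilon R(1-R)}{2(1-\epsilon-R)^2}.
\]
\end{cor}
\bprf
Here $Q_t$ is a multiple of $r=1/k$. So $Q_1=Q_0+\xi_1-r+u$, where $u\in\{0,r\}$ and $uQ_1=0$. Stationarity gives $\Ex u=r-\epsilon$, and hence $\Ex u^2=r(r-\epsilon)$. Taking expectations in $(Q_0+\xi_1-r)^2=Q_1^2+u^2$ gives $\Ex Q_0=\epsilon(1-r)/(2(r-\epsilon))$. Now apply \eqref{eq:kac}.
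\eprf

For example, with $\epsilon=0.1$ and $R=0.8$, no code recovers all of its packets with a mean delay below $0.8$ slots, or $8$ slots per erasure. The code of \cite{Karzand} approaches this value over large fields.

\section{Streaming Codes over GE Channel}\label{sec:ge}

Lemma~\ref{lem:key} needs independent bits. To apply it, we generate the GE erasure pattern as an increasing function of fair bits that account for nearly all of the dispersion. Given integers $\ell$ and $m$, we call $[(b-1)\ell+1,b\ell]$ the $b$-th \emph{frame}, and we write $K_b=w(\xi_{(b-1)m+1}^{bm})$.

\begin{lem}\label{lem:rep}
Let $\alpha+\beta\le1$ and $0<\eta<1$. There are positive integers $\ell,m,c$ and a number $\gamma\ge1-\eta$ with
\[
mc^2/4\ge(1-\eta)V\ell
\]
for which the following holds. The GE erasure process can be generated from i.i.d.\ fair bits $(\xi_t)$ and an independent random element $\zeta$ so that:
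\begin{enumerate}
\item the pattern in frame $b$ is a function of $(\zeta,K_b)$;
\item $\zeta$ marks each frame as active or inactive, and each frame is active with probability $\gamma$;
\item raising $K_b$ by one adds exactly $c$ erasures to an active frame $b$ and removes none, and it has no effect on an inactive frame.
\end{enumerate}
\end{lem}
\bprf
Let $\eta'=\eta/4$ and $\kappa=\alpha+\beta$.

\emph{Step 1: independent cells.} Since $\kappa\le1$, the state process can be run as follows. In each slot, redraw the state from its stationary law with probability $\kappa$, and otherwise keep it. The redraws cut time into segments. Given the cuts, the erasure patterns of different segments are independent. Segments of length $j$ occur with frequency $\lambda_j=\kappa^2\bar\kappa^{\,j-1}$ per slot, and the weight of such a segment has variance $v_j=j\epsilon\bar\epsilon+j(j-1)\pi_g\bar\pi_g(\epsilon_1-\epsilon_0)^2$. By \eqref{eq:V}, $\sum_j\lambda_jv_j=V$.

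Choose an integer $\ell_0$ and integers $k_j\ge0$, finitely many of them nonzero, such that $k_j<\lambda_j\ell_0$ whenever $k_j>0$, and
\[
\sigma^2\triangleq\sum_jk_jv_j\ge(1-\eta')V\ell_0 .
\]
A \emph{cell} is an ordered collection of segments containing $k_j$ segments of each length $j$. Put $\ell=n\ell_0$, where $n$ will be chosen last. By the law of large numbers, a frame contains $n$ disjoint cells with probability tending to $1$ as $n\to\infty$. When it does, select them by a fixed rule that depends only on the cuts. Given the cuts, the patterns of the cells are i.i.d. Let $\mathbf{p}$ be their law and $\Omega$ its finite support. The weight $w$ has variance $\sigma^2$ under $\mathbf{p}$.

\emph{Step 2: an increasing direction.} Regard $w$ as a vector in $\mathbb{R}^\Omega$. Let $\Sigma=\mathrm{diag}(\mathbf{p})-\mathbf{p}\mathbf{p}^T$ and $\mathbf{u}=\Sigma w/\sigma$, so that $w^T\mathbf{u}=\sigma$. As $\epsilon_0\le\epsilon_1$, the pattern of a cell is an increasing function of independent variables, namely the states of its segments and one uniform variable per slot. By Harris' inequality \cite{Harris}, two increasing functions of independent variables are nonnegatively correlated. Hence $f^T\mathbf{u}=\mathrm{Cov}_{\mathbf{p}}(f,w)/\sigma\ge0$ for every increasing $f$ on $\Omega$. By Farkas' lemma,
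\[
\mathbf{u}=\sum_{\omega'<\omega}a_{\omega'\omega}(\mathbf{1}_\omega-\mathbf{1}_{\omega'}),\qquad a_{\omega'\omega}\ge0,
\]
where $\Omega$ is ordered coordinatewise and $\mathbf{1}_\omega$ is a standard basis vector.

\emph{Step 3: splitting a Gaussian.} Let $\varphi$ be the centered Gaussian density with covariance $\Sigma$ on the hyperplane of vectors with zero sum. Give this hyperplane the inner product for which $\varphi$ is standard. Then $\|\mathbf{u}\|^2=w^T\Sigma w/\sigma^2=1$. Let $g$ be the centered Gaussian density that has variance $\eta'$ along $\mathbf{u}$ and is independently standard on its orthogonal complement. Let $a=\sqrt{(1-2\eta')/m}$, and let $K$ be binomial with parameters $(m,\frac12)$. We claim that for large $m$,
\begin{equation}\label{eq:split}
\Ex\,g\big(\mathbf{z}-(2K-m)a\mathbf{u}\big)\le\frac{\varphi(\mathbf{z})}{1-\eta'}\qquad\text{for all }\mathbf{z}.
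\end{equation}
This is a statement about the coordinate along $\mathbf{u}$. Let $\varphi_s$ be the centered normal density on $\mathbb{R}$ with variance $s$, and let $y=a^2/s<1$. The bound $\cosh x\le e^{x^2/2}$ gives
\[
\tfrac12\big(\varphi_s(x-a)+\varphi_s(x+a)\big)\le\frac{e^{-y/2}}{\sqrt{1-y}}\ \varphi_{s/(1-y)}(x).
\]
Apply this $m$ times, starting from $s=\eta'$. Each step contributes a factor $1+O(m^{-2})$ and raises the variance by $a^2+O(m^{-2})$. So the product of the factors tends to $1$, and the final variance $s$ tends to $1-\eta'$. Since $\varphi_s\le s^{-1/2}\varphi_1$ for $s\le1$, inequality \eqref{eq:split} follows. Fix such an $m$, and fix a ball on which $g$ has mass at least $1-\eta'$.

\emph{Step 4: returning to the lattice.} Put
\[
n_{\omega'\omega}=\lfloor2a\sqrt n\,a_{\omega'\omega}\rfloor,\qquad
\mathbf{d}=\sum_{\omega'<\omega}n_{\omega'\omega}(\mathbf{1}_\omega-\mathbf{1}_{\omega'})=2a\sqrt n\,\mathbf{u}+O(1).
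\]
For $\mathbf{k}\in\mathbb{Z}^\Omega$ with sum $n$, let $\mathbf{z}(\mathbf{k})=(\mathbf{k}-n\mathbf{p})/\sqrt n$. Let $\upsilon_n$ be the volume per point of this rescaled lattice. Let $\mathbf{M}$ be multinomial with parameters $(n,\mathbf{p})$. The multinomial local limit theorem states that $P(\mathbf{M}=\mathbf{k})=(1+o(1))\,\upsilon_n\varphi(\mathbf{z}(\mathbf{k}))$, uniformly for $\mathbf{z}(\mathbf{k})$ in a bounded set.

Let $\mathbf{M}_0$ be independent of $K$, and let it take the value $\mathbf{k}$ with probability proportional to $g(\mathbf{z}(\mathbf{k})+ma\mathbf{u})$, restricted to arguments in the fixed ball. By convergence of Riemann sums, the normalizing factor is at most $(1+o(1))\upsilon_n/(1-\eta')$. The vector $\mathbf{z}(\mathbf{M}_0+K\mathbf{d})$ stays in a bounded set, and $g$ is positive and continuous. So \eqref{eq:split} gives, for large $n$,
\begin{equation}\label{eq:dom}
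(1-\eta')^3\,P(\mathbf{M}_0+K\mathbf{d}=\mathbf{k})\le P(\mathbf{M}=\mathbf{k})\qquad\text{for all }\mathbf{k}.
\end{equation}

Now form a list of $n$ cell patterns with counts $\mathbf{M}_0$, and raise it $m$ times. In each raise, for every pair $\omega'<\omega$, replace $n_{\omega'\omega}$ previously untouched entries equal to $\omega'$ by $\omega$. This is possible for large $n$, since every count is of order $n$ and only $O(\sqrt n)$ entries change. Each raise adds $c=w^T\mathbf{d}=2a\sigma\sqrt n+O(1)$ erasures and removes none. Apply one uniform random permutation to all $m+1$ lists, and let $\nu$ be the law of the list after $K$ raises. Both $\nu$ and the product law $\mathbf{p}^{n}$ are uniform given the counts. By \eqref{eq:dom},
\[
\mathbf{p}^{n}=(1-\eta')^3\nu+\big(1-(1-\eta')^3\big)\nu'
\]
for some probability law $\nu'$.

For each frame $b$ that contains $n$ cells, toss an independent coin with success probability $(1-\eta')^3$. On success, call the frame active and fill its cells with an independent copy of the above list after $K_b$ raises. On failure, fill them from $\nu'$. Fill all remaining segments independently from their own laws. Let $\zeta$ consist of all the randomness other than $(\xi_t)$. This generates the GE process and has the three stated properties. For large $n$ we have $\gamma\ge(1-\eta')^4\ge1-\eta$, and $mc^2/4=(1+o(1))(1-2\eta')\sigma^2n\ge(1-\eta)V\ell$.
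\eprf

\begin{thm}[Minimum Mean In-Order Delay]\label{thm:ge}
Fix a GE channel with $\alpha,\beta>0$, $\alpha+\beta\le1$ and $0<\epsilon<1$. With $\delta=C-R$,
\[
\lim_{\delta\downarrow0}\ \delta^2\,\sL^*(R)=\frac V2 .
\]
Moreover, as $\delta\downarrow0$, the evenly spaced ensemble of rate $R$ over $\mathbb{F}_2$ contains a code with
\[
\sL(\calc,\infty)\le\frac{V}{2\delta^2}+O\Big(\frac1\delta\log\frac1\delta\Big).
\]
\end{thm}
\bprf
We begin with the converse. Fix $\eta$ and generate the channel as in Lemma~\ref{lem:rep}, independently of the code. The constants $\ell,m,c,\gamma$ do not depend on $\delta$. Let $w_b$ be the number of erasures in frame $b$. Its mean is $\epsilon\ell$, so the lemma gives
\begin{equation}\label{eq:linear}
\Ex[w_b\mid\xi]=\epsilon\ell+\gamma c\,(K_b-m/2).
\end{equation}
Take a code of rate at least $R$ and a finite $\tau$ with $\PEP(\calc,\tau)\le p$. Let $J=\lceil\tau/\ell\rceil$, and let $I_b$ be the set of erased slots in frames $b-J+1,\dots,b$. Frames with nonpositive index are treated as empty. Define
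\[
\Gamma_b=\frac{1}{\gamma c}\,\Ex[\Phi_{b\ell}(I_b)\mid\xi],\qquad
G_{bm+i}=\Gamma_b+w(\xi_{bm+1}^{bm+i})\quad(b\ge0,\ 0\le i<m).
\]
Each $G_t$ is an increasing function of $\xi_1^t$, and these functions are uniformly bounded.

Sum \eqref{eq:phi1} over frame $b$ with $I=I_{b-1}\cup I_b$, and then remove frame $b-J$ using \eqref{eq:phi2}. The packets of that frame have age at least $J\ell\ge\tau$ at time $b\ell$. With \eqref{eq:linear}, this gives $\Gamma_b-\Gamma_{b-1}\ge K_b-r'_{bm}-f_{bm}$, where
\[
r'_{bm}=\frac m2+\frac1{\gamma c}\sum_{t\in\text{frame }b}(r_t-\epsilon),\qquad
f_{bm}=\frac1{\gamma c}\sum_{s\in\text{frame }b-J}P(D_s>\tau\mid\xi).
\]
Put $r'_t=f_t=0$ when $m$ does not divide $t$. Then $G_t-G_{t-1}\ge\xi_t-r'_t-f_t$ for all $t\ge1$, and
\[
\av_t r_t'\le\frac12+\delta',\qquad \av_t\Ex f_t^2\le\Big(\frac{\ell}{\gamma c}\Big)^2p,\qquad\text{where }\delta'=\frac{\delta\ell}{\gamma cm}.
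\]
For small $\delta$ we have $\delta'<\frac12$. Lemma~\ref{lem:key} then gives
\begin{equation}\label{eq:gelow}
\av_t\Ex N(G_t)\ge A\big(\tfrac12,\tfrac12+\delta'\big)-B'\sqrt p,
\end{equation}
where $B'$ does not depend on the code or on $\tau$.

We next bound the left side of \eqref{eq:gelow} in terms of the in-order delay. Clearly $N(G_{bm+i})\le N(\Gamma_b)+m$. Call a frame incomplete if it contains a packet that is unrecovered at time $b\ell$. Changing one bit from $1$ to $0$ removes at most $c$ erasures from its frame. So by \eqref{eq:phi2},
\[
\Ex N(\Gamma_b)\le\frac1\gamma\,\Ex\sum_{i=0}^{J-1}K_{b-i}\,\mathbf{1}\{\text{frame }b-i\text{ is incomplete}\}.
\]
Let $L_b$ be the largest $L\in[J-1]$ for which frame $b-L+1$ is incomplete, and let $L_b=0$ if there is none. The last sum is at most
\[
m+\sum_{i=0}^{L_b-1}K_{b-i}\ \le\ m+\frac{1+\eta}{2}\,mL_b+\max_{0\le j\le bm}\ \sum_{t=j+1}^{bm}\Big(\xi_t-\frac{1+\eta}2\Big).
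\]
By Kac's identity and \eqref{eq:hoeff}, the mean of this maximum is bounded by a constant that depends only on $\eta$.

If $L_b\ge1$, the missing packet in frame $b-L_b+1$ has age less than $(J-1)\ell<\tau$, so it has not been declared lost. It holds up all $(L_b-1)\ell$ packets $s$ in frames $b-L_b+2,\dots,b$, and each of them satisfies $s\le b\ell<s+\Lambda_s$. A given $s$ satisfies this for at most $\Lambda_s/\ell+1$ values of $b$. Hence
\[
\ell\sum_{b=1}^T(L_b-1)\le\sum_{s=1}^{T\ell}\Big(\frac{\Lambda_s}{\ell}+1\Big),
\qquad\text{and so}\qquad \av_b\Ex L_b\le\frac{\sL(\calc,\tau)}{\ell}+2 .
\]
Combine these bounds with \eqref{eq:gelow}, take the infimum over codes and deadlines, and let $p\downarrow0$. We obtain
\[
\frac{(1+\eta)m}{2\gamma\ell}\,\sL^*(R)+c_\eta\ge A\big(\tfrac12,\tfrac12+\delta'\big),
\]
where $c_\eta$ does not depend on $\delta$. By \eqref{eq:heavy}, the right side is asymptotic to $1/(16\delta'^2)$. Therefore
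\[
\liminf_{\delta\downarrow0}\delta^2\sL^*(R)\ge\frac{\gamma^3}{1+\eta}\cdot\frac{mc^2}{8\ell}\ge\frac{(1-\eta)^4}{1+\eta}\cdot\frac V2 .
\]
Letting $\eta\downarrow0$ proves the converse.

For achievability, take $q=2$ and $\tau=\infty$, and put $Y_t=w(E_1^t)-rt$. Suppose $\Lambda_s>n$ and let $t=s+n$. Then some codeword of length $t$ is supported in $\cale$ and has its first nonzero entry at some $j\le s$. For a given $j$ there are at most $2^{w(E_{j+1}^t)}$ candidate vectors. A candidate passes the parity checks in $[j+1,t]$ independently, each with probability $\frac12$, and there are more than $r(t-j)-1$ such checks. The union bound gives
\[
P(\Lambda_s>n\mid\cale)\le2^{F_s+Y_{s+n}-Y_s},\qquad F_s=1+\log_2\sum_{j=1}^s2^{Y_s-Y_j}\ge1 .
\]
For $i\ge0$, let $T_i$ be the first $n$ with $Y_{s+n}-Y_s\le-F_s-i$. Then $P(\Lambda_s>T_i\mid\cale)\le2^{-i}$, and so
\begin{equation}\label{eq:geup}
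\Ex\Lambda_s\le\Ex\Big[T_0+\sum_{i\ge0}2^{-i}(T_{i+1}-T_i)\Big]=\sum_{i\ge1}2^{-i}\,\Ex T_i .
\end{equation}

Let $\chi_t=\sum_{i\ge1}\Ex[E_{t+i}-\epsilon\mid S_t]$. The terms decay geometrically, so $\chi_t$ is bounded. The variables $\Delta_t=E_t-\epsilon+\chi_t-\chi_{t-1}$ are bounded, stationary martingale differences with respect to the history of states and erasures. By \eqref{eq:V} they have $\Ex\Delta_t^2=V$, and
\begin{equation}\label{eq:mart}
Y_t-Y_j=\sum_{i=j+1}^t(\Delta_i-\delta)+O(1)
\end{equation}
uniformly in $j$ and $t$. For $n\le T_i$ we have $Y_{s+n}-Y_s\ge-F_s-i-1$. Optional stopping at $\min\{T_i,n\}$, followed by $n\to\infty$, therefore gives
\begin{equation}\label{eq:wald}
\delta\,\Ex T_i\le\Ex F_s+i+O(1).
\end{equation}

It remains to bound $\Ex F_s$, for which we use Kingman's argument \cite{Kingman}. Let $\delta_1=\delta-\delta^2$ and $\tilde Q_s=\max_{0\le j\le s}\sum_{i=j+1}^s(\Delta_i-\delta_1)$. By stationarity, $\Ex\tilde Q_s^2$ is nondecreasing in $s$. Since $\tilde Q_{s+1}=(\tilde Q_s+\Delta_{s+1}-\delta_1)^+$,
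\[
\Ex\tilde Q_s^2\le\Ex\tilde Q_{s+1}^2\le\Ex\tilde Q_s^2-2\delta_1\Ex\tilde Q_s+V+\delta_1^2 .
\]
So $\Ex\tilde Q_s\le(V+\delta_1^2)/(2\delta_1)=V/(2\delta)+O(1)$. By \eqref{eq:mart}, $Y_s-Y_j\le\tilde Q_s-\delta^2(s-j)+O(1)$. Summing a geometric series gives $F_s\le\tilde Q_s+O(\log(1/\delta))$. Now \eqref{eq:geup} and \eqref{eq:wald} yield
\[
\sup_s\Ex\Lambda_s\le\frac V{2\delta^2}+O\Big(\frac1\delta\log\frac1\delta\Big).
\]
Lemma~\ref{lem:derand} supplies the code, and \eqref{eq:lossless} completes the proof.
\eprf

\begin{note}\normalfont
For a deterministic causal encoder, the messages that have arrived by slot $s$ determine $X_1^s$. The lower bound in Theorem~\ref{thm:ge} therefore also applies when the receiver is asked only for lossless in-order delivery of the messages, with the delay at slot $s$ taken as the wait until all of those messages are decoded. The encoder need not be systematic.
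\end{note}

\section{Conclusion}\label{sec:concl}
We determined two limits that hold for all codes without feedback whose PEP tends to zero. Over the memoryless channel, with the alphabet unrestricted, the least mean recovery delay of code packets is the MDS series \eqref{eq:A} at every rate below capacity. Over a fixed GE channel with $\alpha+\beta\le1$, the least mean in-order delay is asymptotic to $V/(2(C-R)^2)$ near capacity. In that regime, designing a code for bursts cannot improve the leading term attained by evenly spaced binary parities. The results do not give the exact optimum at a fixed rate when the channel has memory, when delivery must be in order, or when only message packets are counted. Nor do they give the least PEP at a single deadline.

\end{document}
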